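# A Worst-Case Analysis of Gaussian Continuation on Trigonometric Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation minimizes a nonconvex function by following a local minimizer while a Gaussian blur is removed. Mobahi and Fisher bounded the final value through a Fourier quantity, the optimization complexity, but their bound never certifies an improvement on the starting value. We determine, up to constants in the exponent, how much improvement can be certified for trigonometric sums in one variable. The worst-case fraction of the optimal improvement is governed by an explicit product over the frequencies. It is bounded below exactly when the frequencies are Hadamard lacunary, and it is $e^{-\Theta(n)}$ in degree $n$. For periodic objectives in one variable, we give corresponding upper and lower bounds for every positive, nonincreasing, summable stabilizer. In two variables the fraction can be arbitrarily small in bounded degree. It is at least $1/10$ in every dimension when the lengths of successive frequencies grow by a factor of at least four.

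## 1 Introduction

A common way to attack a nonconvex objective is to blur it, minimize the blurred function, and follow the minimizer as the blur is reduced. The idea goes back at least to graduated nonconvexity (Blake and Zisserman 1987). Its appeal is that the minimizer should profit from every scale of the objective, whereas local descent is stopped by the finest one.

Mobahi and Fisher (2015) gave a general bound for this method. With $\hat x$ the endpoint and $f^\dagger$ the minimum of the blurred objective, it reads

$$f(\hat x)\le w_1f^\dagger+w_2\sqrt\alpha. \tag{1}$$

The ***optimization complexity*** $\alpha$ is the integral of $|\hat f|^2/\hat G$, where the weight $\hat G$ is called the ***stabilizer***. They use a Gaussian stabilizer and leave other choices to future work.

The right side of (1) is never below $f^\dagger$.[^1] Yet $f(\hat x)\le f^\dagger$ holds along every smooth curve of local minimizers, by the heat equation. We therefore ask whether the complexity term can be given a ***negative*** coefficient, and how large that coefficient can be.

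Our main result, stated fully in Theorem 3, concerns sums $f(x)=f^\dagger+\sum_k a_k\cos(\lambda_kx+\phi_k)$ on the line. Their blurred limit is the constant $f^\dagger$. Let $\alpha_*$ be the infimum of the complexity over all normalized stabilizers. For all amplitudes and phases,

$$f(\hat x)\le f^\dagger-w\sqrt{\alpha_*},\qquad w=(2\Gamma)^{-C}. \tag{2}$$

Here $C$ is an absolute constant and $\Gamma$ is an explicit measure of how tightly the frequencies cluster. No coefficient $w>2/\Gamma$ is valid. Since $\inf f\ge f^\dagger-\sqrt{\alpha_*}$, inequality (2) compares the endpoint with the ***global*** minimum.

Theorems 5 and 6 treat periodic objectives with infinitely many frequencies, and answer the question about stabilizers in that setting. Some restriction of this kind is necessary. Proposition 7 shows that complexity and depth guarantee no improvement for periodic objectives of two variables, nor for the decaying objectives to which (1) applies. Theorem 8 gives a guarantee in every dimension for well separated frequencies.

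As in the analysis of Mobahi and Fisher, the main difficulty is that the curve is unknown. We multiply the left and right Laplace transforms of the gradient at the moving minimizer. The velocity of the curve cancels from the evolution of this product, and its poles record the amplitudes of $f$.

Throughout, $k_\sigma$ is the Gaussian kernel with standard deviation $\sigma$. We put $t=\sigma^2/2$ and $g(\cdot,t)=f\star k_\sigma$, so that $g_t=\Delta g$. Subscripts $x$ and $t$ denote partial derivatives.

[^1]: In their Theorem 7, $w_2=c(1-w_1)$, and either $w_1<1$ and $c>0$, or $w_1>1$ and $c\le-\sqrt2$. The right side of (1) minus $f^\dagger$ equals $(1-w_1)(c\sqrt\alpha-f^\dagger)$. This is nonnegative because $-\sqrt\alpha\le f^\dagger\le0$ in their setting.

## 2 Optimization by Continuation

Later analyses mostly assume a favorable landscape, reach a local conclusion, or treat very special objectives. Hazan, Levy, and Shalev-Shwartz (2016) prove global convergence when the global minimizers at successive scales are close and lie in regions of strong convexity. Iwakiri et al. (2022) give rates of convergence to stationary points. Arıkan, Burachik, and Kaya (2020) reach the global minimum of univariate quartics using a box kernel. Yi et al. (2026) study how a diffusion-style smoothing enlarges the convex region and displaces the minimizer. Jo (2026) proves nondegeneracy of the minimizing branch at small scales. We know of no earlier comparison with the global minimum that holds for all objectives with prescribed frequencies.

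The closest mathematical results concern a curve that does not move. In that case the lacunary bound below follows from the theorem of Gurariy and Macaev (1966) on lacunary Müntz sums (see Gaillard and Lefèvre 2017, Theorem 2.3). Exponentially weighted estimates from a fixed observation set are also classical in control theory (Fattorini and Russell 1971; Ervedoza and Zuazua 2011).

Moving observation points have been studied for suitably chosen trajectories (Khapalov 2001; Castro and Zuazua 2005). Here the objective chooses the trajectory, so the constants must not depend on it. Such trajectories can be complicated: in dimension at least two, a local extremum of a heat flow can shadow any prescribed curve (Enciso, García-Ferrero, and Peralta-Salas 2019).

We now fix the setting. For every objective considered here, $g(\cdot,t)$ tends uniformly to a constant $f^\dagger$ as $t\to\infty$. A ***continuation curve*** is a continuous map $x:[0,\infty)\to\mathbb R^d$ such that $x(t)$ is a local minimizer of $g(\cdot,t)$ for all $t>0$. Its endpoint is $\hat x=x(0)$, and its value is $v(t)=g(x(t),t)$. The ***gain*** of the curve and the ***depth*** of the objective are

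$$\eta=f^\dagger-f(\hat x),\qquad D=f^\dagger-\inf f.$$

Thus $\eta/D$ is the fraction of the optimal improvement that the method attains. Algorithm 1 is the version with finitely many stages. For periodic $f$, the points it requires exist by compactness.

**Algorithm 1** Continuation with finitely many stages

```
Input: f and a schedule t_0 > t_1 > ... > t_n = 0.
x_0 = a local minimizer of g(., t_0) with value at most f†.
for i = 1 to n do
    x_i = a local minimizer of g(., t_i) with g(x_i, t_i) <= g(x_{i-1}, t_i).
end for
Output: x_n
```

## 3 Analysis

This section states the results and explains the arguments. Complete proofs are in the appendix.

### 3.1 A Path Independent Identity

Until Section 3.5, $d=1$ and $f$ is nonconstant. It is either a finite trigonometric sum with frequencies $0<\lambda_1<\dots<\lambda_K$, or a continuous $2\pi$-periodic function, in which case $\lambda_k=k$. In both cases, for $t>0$,

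$$g(x,t)=f^\dagger+\sum_k b_k(t)\cos\theta_k,\qquad \theta_k=\lambda_kx+\phi_k,\quad b_k(t)=a_ke^{-\mu_kt},\quad \mu_k=\lambda_k^2,$$

with amplitudes $a_k\ge0$.

The first lemma is a form of the classical fact that blurring creates no extrema on the line (Yuille and Poggio 1986; Angenent 1988).

**Lemma 1** *Every finite trigonometric sum has a continuation curve. In both cases above, let $x(t)$ be a continuation curve, and let $F(x,t)$ be $C^1$ for $t>0$ with $F_x(x(t),t)=0$. Then $F(x(t),t)$ is $C^1$ for $t>0$, with derivative $F_t(x(t),t)$. In particular, $v'=g_{xx}\ge0$ and $\eta=\int_0^\infty v'\,dt>0$.*

Consider the Laplace transform of the gradient to the right of $x$,

$$R(x,t;s)=\int_0^\infty g_x(x+y,t)e^{-sy}\,dy=-\sum_k b_k(t)\lambda_k\,\frac{\lambda_k\cos\theta_k+s\sin\theta_k}{s^2+\mu_k}. \tag{3}$$

The sum extends $R$ meromorphically to all complex $s$. Along a continuation curve, define two functions of $z=s^2$:

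$$P(t;z)=R(x(t),t;s)\,R(x(t),t;-s),\qquad E(t;z)=R(x(t),t;s)+R(x(t),t;-s).$$

**Lemma 2 (Cancellation of the Velocity)** *For $t>0$ and $z\notin\{-\mu_k\}$, we have $\frac{d}{dt}P=2zP-v'E$. Hence, for purely imaginary $z$ and $0<t\le t'$,*

$$|P(t;z)|\le|P(t';z)|+\int_t^{t'}|E(\tau;z)|\,v'(\tau)\,d\tau. \tag{4}$$

*Moreover,*

$$\lim_{z\to-\mu_k}(z+\mu_k)^2P(t;z)=\mu_k^2\,b_k(t)^2. \tag{5}$$

The evolution of a single factor $R$ is familiar from first passage problems for Brownian motion (Peskir 2002), and it involves the velocity $x'(t)$. Taking the product removes the velocity from (4) and the phases from (5).

### 3.2 The Bound for a Set of Frequencies

For a finite set $\Lambda=\{\lambda_1,\dots,\lambda_K\}$, let $\rho(\Lambda)$ be the infimum of $\eta/D$ over all nonconstant sums with frequencies in $\Lambda$ and all their continuation curves. Define

$$\Gamma=\max_k\prod_{j\ne k,\ \mu_j>\mu_k/2}\frac{\mu_j}{|\mu_j-\mu_k|}. \tag{6}$$

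Every factor exceeds one, so $\Gamma\ge1$. Let $m$ be the largest number of frequencies in an octave $[\lambda,2\lambda)$.

**Theorem 3** *There are absolute constants $C_0$ and $C$ such that every continuation curve of every sum with frequencies in $\Lambda$ satisfies*

$$\sum_k a_k\le C_0^{\,m}\,\Gamma\log(2\Gamma)\,\eta\le(2\Gamma)^C\eta. \tag{7}$$

*Furthermore,*

$$(2\Gamma)^{-C}\le\frac{1}{C_0^{\,m}\,\Gamma\log(2\Gamma)}\le\rho(\Lambda)\le\frac2\Gamma. \tag{8}$$

When $m$ is bounded, (8) determines $\rho$ up to a logarithmic factor.

The proof applies the maximum principle twice. In the $z$-plane it bounds the amplitudes by the size of $P$ on the imaginary axis, using the Blaschke products of interpolation theory (Carleson 1958). In the $s$-plane it bounds $E$ by the same quantity, which closes (4). A weight confines the estimate for $a_k$ to times near $1/\mu_k$, so the gains from different scales can be added.

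To obtain (2), note that a stabilizer on $\Lambda$ is a family of weights $G_k>0$, with complexity

$$\alpha_G=\sum_k a_k^2/G_k. \tag{9}$$

The normalization $G(0)=1$ of Mobahi and Fisher becomes $\sum_kG_k=1$. By the Cauchy–Schwarz inequality, the infimum of $\alpha_G$ over all such weights, monotone or not, is $\alpha_*=(\sum_ka_k)^2$.

**Corollary 4** *(a) Let $\Lambda\subset(0,\infty)$ be any set. There is a constant $c>0$ such that $\eta\ge cD$ for all finite sums with frequencies in $\Lambda$, and all their continuation curves, if and only if $\Lambda$ is Hadamard lacunary. This means that, for some $q>1$, all $\lambda<\lambda'$ in $\Lambda$ satisfy $\lambda'\ge q\lambda$.*

*(b) $\rho(\{1,\dots,n\})=e^{-\Theta(n)}$ as $n\to\infty$.*

For lacunary sums, Sidon (1927) proved that $\sum_ka_k$ is comparable to the size of $f-f^\dagger$. Inequality (7) shows that every continuation curve ends at a point that witnesses his theorem.

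### 3.3 Extension to Periodic Objectives

**Theorem 5** *For every $\beta>(2+\sqrt2)\pi\approx10.73$ there is $c_\beta>0$ such that every continuation curve of every continuous $2\pi$-periodic $f:\mathbb R\to\mathbb R$ satisfies*

$$f(\hat x)\le f^\dagger-c_\beta\sum_{k\ge1}a_ke^{-\beta k}. \tag{10}$$

*For $0<\beta<\pi$ there is no such constant.*

Lemma 2 bounds the amplitudes at one time by a geometric mean of the gain and the amplitudes at an earlier time. We iterate this along geometrically spaced times, as in the telescoping method of Miller (2010).

Like (1), the bound (10) can be evaluated before running the method. For instance, the periodization of a Gaussian RBF model $\sum_jc_je^{-(x-x_j)^2/(2\ell^2)}$ has $a_k=\sqrt{2/\pi}\,\ell\,e^{-k^2\ell^2/2}\,|\sum_jc_je^{-ikx_j}|$.

### 3.4 Choice of the Stabilizer

Let $G=(G_k)_{k\ge1}$ be positive, nonincreasing and summable. Let $\rho_G(\delta)$ be the infimum of $\eta/D$ over all nonconstant $2\pi$-periodic objectives with $D\ge\delta\sqrt{\alpha_G}$, and all their continuation curves. This is the best guarantee that follows from a bound on the complexity relative to the depth. Define the ***effective bandwidth***

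$$n_G(\delta)=\min\Big\{n\ge0:\ \sum_{k>n}G_k\le\delta^2\Big\}.$$

**Theorem 6** *For every such $G$ and all sufficiently small $\delta>0$,*

$$e^{-11\,n_G(\delta/2)}\le\rho_G(\delta)\le e^{-n_G(2\delta)/4}.$$

For the usual stabilizers this gives the following rates as $\delta\to0$, with $\epsilon$ and $\nu$ fixed.

| Stabilizer | $G_k$ | $\rho_G(\delta)$ |
|---|---|---|
| Gaussian | $e^{-\epsilon^2k^2/2}$ | $\exp(-\Theta(\sqrt{\log(1/\delta)}))$ |
| Exponential | $e^{-\epsilon k}$ | $\delta^{\Theta(1)}$ |
| Sobolev, $\nu>1/2$ | $k^{-2\nu}$ | $\exp(-\Theta(\delta^{-2/(2\nu-1)}))$ |

### 3.5 Higher Dimensions and Decaying Objectives

**Proposition 7** *In each class below there is a sequence of objectives whose depth is bounded below and whose gain tends to zero. The continuation curves have positive definite Hessian, and they minimize $g(\cdot,t)$ globally for all large $t$.*

*(a) Trigonometric polynomials in two variables, of degree at most two in each variable, with bounded coefficients.*

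*(b) Schwartz functions on $\mathbb R$ with bounded complexity for the stabilizer $\hat G(\omega)=e^{-\omega^2/2}$.*

The example in (a) uses several frequencies of equal length. If the lengths are well separated, a direct argument gives a guarantee in every dimension, with finitely many stages.

**Theorem 8** *Let $f(x)=f^\dagger+\sum_{k=1}^Ka_k\cos(\omega_k\cdot x+\phi_k)$ on $\mathbb R^d$, with $a_k\ge0$. Suppose that the lengths $\lambda_k=\|\omega_k\|>0$ satisfy $\lambda_{k+1}\ge4\lambda_k$. Suppose also that $t_0\ge\lambda_1^{-2}$, that $t_{n-1}\le0.01\lambda_K^{-2}$, and that $t_i\le1.01\,t_{i+1}$ for $i\le n-2$. Then every run of Algorithm 1 satisfies*

$$f^\dagger-f(x_n)\ge\frac1{10}\sum_ka_k\ge\frac D{10}.$$

Such a schedule needs only $O(1+\log(\lambda_K/\lambda_1))$ stages.

**Example** Let $f(x)=\sum_{k=1}^K\cos4^kx$. Wherever $\sin4^Kx=\pm1$, the last term determines the sign of $f'$. Gradient flow therefore moves at most $2\pi4^{-K}$. Since $|f'|\le\frac43\,4^K$, it lowers $f$ by less than $9$. From a uniformly random start in $[0,2\pi]$, its expected final value exceeds $-9$. Continuation reaches a value of at most $-K/10$.

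## 4 Conclusion & Future Works

For trigonometric sums on the line, the complexity term in the bound of Mobahi and Fisher can be given a negative coefficient. The best coefficient is determined, up to a power, by the clustering of the frequencies. For periodic objectives on the line, the effect of the stabilizer is captured by its effective bandwidth.

Three gaps remain. We do not know the best power of $\Gamma$ in (8) when $m$ is unbounded. The critical exponent in (10) is located only between $\pi$ and $(2+\sqrt2)\pi$. Finally, we do not know whether every lacunarity ratio $q>1$ gives a constant factor in dimension two or more.

# SUPPLEMENTARY APPENDIX

## A Continuation Curves on the Line

**Proof of Lemma 1** The function $u=g_x$ solves the heat equation, and $u(\cdot,t)$ is never identically zero. It is real analytic for $t>0$, and on all of $\mathbb R^2$ when $f$ is a finite sum.

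Suppose that $u(\cdot,t_0)$ has a zero of order $r\ge1$ at $x_0$. By Taylor expansion and $\partial_tu=\partial_x^2u$, the function

$$U(y,\tau,\varepsilon)=\varepsilon^{-r}u(x_0+\varepsilon y,\,t_0+\varepsilon^2\tau)$$

extends analytically to $\varepsilon=0$. There it equals $cH_r(y,\tau)$, where $c\ne0$ and $H_r=e^{\tau\partial_y^2}y^r$.

These polynomials satisfy $H_0=1$, $\partial_yH_r=rH_{r-1}$ and $H_{r+1}=yH_r+2r\tau H_{r-1}$. Hence $H_r$ and $\partial_yH_r$ have no common zero away from the origin. For small $\varepsilon$, it follows that $U$ and $U_y$ have no common zero on the compact set $y^2+|\tau|=1$. The closed set $\{u=u_x=0\}$ is therefore discrete.

A continuation curve meets this set at finitely many times in each compact subinterval of $(0,\infty)$. At all other times $g_{xx}>0$, the curve is smooth by the implicit function theorem, and $\frac d{dt}F(x(t),t)=F_t(x(t),t)$. Both $F(x(t),t)$ and $F_t(x(t),t)$ are continuous, so the formula holds at every $t>0$. Taking $F=g$ gives the claims about $v$ and $\eta$.

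For existence, let $f$ be a finite sum and discard the terms with zero amplitude. As $t\to\infty$, $e^{\mu_1t}(g-f^\dagger)$ tends to $a_1\cos\theta_1$ in $C^2$. Each minimizer of this cosine therefore gives a curve of local minimizers for large $t$.

Suppose such a curve is defined on $(t_0,\infty)$, with $t_0\ge0$. Since $u(\cdot,t_0)$ is almost periodic and nonzero, its modulus exceeds a positive constant on a set that is unbounded in both directions. Since $u_t$ is bounded, $u$ stays nonzero on this set for $t$ near $t_0$. Hence $x(t)$ is bounded as $t\downarrow t_0$. Its limit points form an interval of zeros of $u(\cdot,t_0)$, so they consist of a single point $x_0$.

Form $U$ at $(x_0,t_0)$. The rescaled Hermite polynomial $cH_r(\cdot,-1)$ has $r$ simple real zeros, and its derivative is positive at one of them at least. For $r\ge2$ this holds because the signs alternate. For $r=1$ it holds because $c=g_{xx}(x_0,t_0)$ is nonzero and nonnegative.

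The implicit function theorem continues this zero to a zero $y(\varepsilon)$ of $U(\cdot,-1,\varepsilon)$. Then $x(t_0-\varepsilon^2)=x_0+\varepsilon y(\varepsilon)$ extends the curve below $t_0$ through strict local minimizers. A maximal curve therefore covers $[0,\infty)$. □

## B Proofs

We use the maximum principle in the following form. A function that is bounded and holomorphic on a closed half-plane is bounded by its supremum on the boundary line.

**Proof of Lemma 2** Termwise differentiation of (3) gives

$$R_x=sR-g_x,\qquad R_t=R_{xx}=s^2R-sg_x-g_{xx}.$$

Put $F(x,t)=R(x,t;s)R(x,t;-s)$. Then $F_x=-g_x\,(R(s)+R(-s))$, which vanishes on the curve. On the curve we also have $F_t=2s^2F-g_{xx}\,(R(s)+R(-s))$. Lemma 1 now gives the differential equation.

Equivalently, $(e^{-2zt}P)'=-e^{-2zt}v'E$. For imaginary $z$ the exponential has modulus one, and integration gives (4).

By (3), the limit in (5) equals $b_k^2\mu_k(\mu_k\cos^2\theta_k-z\sin^2\theta_k)$ evaluated at $z=-\mu_k$. This is $b_k^2\mu_k^2$. □

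**Proof of Theorem 3** Put

$$S=\sum_ka_k,\qquad B_k=\prod_{j\ne k}\frac{\mu_j+\mu_k}{|\mu_j-\mu_k|},\qquad B=\max_kB_k.$$

Summing over octaves shows that, for every $r>0$,

$$\sum_j\min(r/\lambda_j,\ \lambda_j/r)\le4m. \tag{11}$$

*Step 1: the amplitudes.* Fix $k$ and define

$$W(z)=\frac z{z-\mu_k},\qquad X(t)^2=\sup_{y\in\mathbb R}|W(iy)P(t;iy)|,\qquad \Psi(z)=W(z)P(t;z)\prod_j\Big(\frac{\mu_j+z}{\mu_j-z}\Big)^2.$$

The rational function $\Psi$ is bounded at infinity and has no poles in $\operatorname{Re}z\le0$. On the imaginary axis, $|\Psi|=|WP|$. Hence $|\Psi|\le X(t)^2$ for $\operatorname{Re}z\le0$. By (5), $|\Psi(-\mu_k)|=b_k^2/(8B_k^2)$, so

$$b_k(t)\le2\sqrt2\,B\,X(t). \tag{12}$$

*Step 2: bounding $E$ by $X$.* Abbreviate $R(s)=R(x(t),t;s)$, and set

$$F_\pm(s)=R(\pm s)\,\frac s{s+\lambda_k}\prod_j\frac{s^2+\mu_j}{(s+\lambda_j)^2}.$$

These rational functions are bounded in $\operatorname{Re}s\ge0$. For real $\omega$ we have $R(-i\omega)=\overline{R(i\omega)}$, and hence $P(t;-\omega^2)=|R(i\omega)|^2$. It follows that $|F_\pm(i\omega)|^2=|\Psi(-\omega^2)|\le X(t)^2$. Thus $|F_\pm|\le X(t)$ in $\operatorname{Re}s\ge0$.

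A nonzero imaginary $z$ equals $s^2$ with $s=re^{\pm i\pi/4}$ and $r>0$. For such $s$,

$$\frac{|s+\lambda_j|^2}{|s^2+\mu_j|}=\kappa(r/\lambda_j),\qquad \kappa(u)=\frac{1+\sqrt2u+u^2}{\sqrt{1+u^4}}=\kappa(1/u).$$

For $u\le1$, $\kappa(u)\le\min(4,e^{\sqrt2u})$. By (11), $\prod_j\kappa(r/\lambda_j)\le e^{6m}$. Since $|W(z)|\le1$, we also have

$$|W(z)|\,\frac{|s+\lambda_k|}r\le|W(z)|^{1/2}\,\frac{|s+\lambda_k|}r=\kappa(r/\lambda_k)^{1/2}\le2.$$

Consequently,

$$|W(z)E(t;z)|\le4e^{6m}X(t)\qquad(z\in i\mathbb R). \tag{13}$$

*Step 3: a direct bound on $X$.* For the same $s$, we have $|W(z)|^{1/2}\le r/\lambda_k$. By (3),

$$r\,|R(\pm s)|\le\sum_jb_j\lambda_j\,\frac{r\sqrt{\mu_j+r^2}}{\sqrt{\mu_j^2+r^4}}\le\sqrt2\sum_jb_j\lambda_j.$$

Therefore

$$X(t)\le\sqrt2\sum_jb_j(t)\,\lambda_j/\lambda_k. \tag{14}$$

*Step 4: adding the scales.* Let $L=88mB$ and $I_k=[1/\mu_k,\,L^2/\mu_k]$. Put $\eta_k=\int_{I_k}v'\,dt$ and $\bar X=\sup_{I_k}X$, which is finite by (14). Multiplying (4) by $|W(z)|$ and using (13) gives

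$$\bar X^2\le X(L^2/\mu_k)^2+4e^{6m}\bar X\eta_k.$$

Since $X(L^2/\mu_k)\le\bar X$, we get $\bar X\le X(L^2/\mu_k)+4e^{6m}\eta_k$. Apply (12) at time $1/\mu_k$ and (14) at time $L^2/\mu_k$. With $u_{jk}=L\lambda_j/\lambda_k$, this yields

$$a_k\le\frac{4eB}L\sum_ja_j\,u_{jk}e^{-u_{jk}^2}+8\sqrt2\,e\,B\,e^{6m}\eta_k.$$

Now sum over $k$. Since $ue^{-u^2}\le\min(u,1/u)$, (11) bounds the sum of the first terms by $16eBmS/L\le S/2$.

A time $t$ lies in $I_k$ only if $\lambda_k\in[t^{-1/2},Lt^{-1/2}]$. This holds for at most $m\log_2(2L)$ indices, so $\sum_k\eta_k\le m\log_2(2L)\,\eta$. We conclude that

$$S\le62\,m\,e^{6m}B\log_2(176mB)\,\eta. \tag{15}$$

*Step 5: comparison with $\Gamma$.* Fix $k$ and let $u_j=\min(\lambda_j/\lambda_k,\lambda_k/\lambda_j)$. Divide $B_k$ by the $k$th product in (6). The factor that remains for the index $j$ is

- $1+u_j^2$, if $\mu_j>\mu_k$;
- at most $3$, if $\mu_k/2<\mu_j<\mu_k$;
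- $(1+u_j^2)/(1-u_j^2)$ with $u_j^2\le1/2$, otherwise.

In each case it is at most $e^{2u_j}$. By (11), $B\le e^{8m}\Gamma$. Substituting in (15) gives the first inequality of (7).

Next, split an octave containing $m$ frequencies into four intervals, on each of which $\lambda^2$ varies by a factor of $\sqrt2$. One interval contains at least $m/4$ frequencies. For any two of them, $\mu_j>\mu_k/2$ and $\mu_j/|\mu_j-\mu_k|\ge2$. Hence

$$\Gamma\ge2^{m/4-1}. \tag{16}$$

This gives the second inequality of (7). Since $D\le S$, the lower bounds in (8) follow.

*Step 6: the example.* Let $k$ attain the maximum in (6), and let $J=\{j:\mu_j>\mu_k/2\}$. Let $Z$ be a sum of independent exponential random variables with rates $\mu_j$, $j\in J$. Partial fractions give

$$\Pr(Z>t)=\sum_{j\in J}c_je^{-\mu_jt},\qquad c_j=\prod_{l\in J\setminus\{j\}}\frac{\mu_l}{\mu_l-\mu_j}.$$

Take $f(x)=-\sum_{j\in J}c_j\cos\lambda_jx$. Then $g$ is even in $x$, and $g(0,t)=-\Pr(Z>t)$. So $g_{xx}(0,t)=g_t(0,t)$ is the density of $Z$, which is positive for $t>0$. Thus $x(t)\equiv0$ is a continuation curve with $\eta=1$.

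The function $f+D$ is nonnegative and has mean value $D$. Its Fourier coefficient at $\lambda_k$ has modulus $|c_k|/2=\Gamma/2$. Hence $D\ge\Gamma/2$, and $\rho(\Lambda)\le2/\Gamma$. □

**Proof of Corollary 4** (a) If $\Lambda$ has lacunarity ratio $q>1$, every finite subset has $\Gamma\le\prod_{i\ge1}(1-q^{-2i})^{-2}<\infty$. If $\Lambda$ is not lacunary, its two-element subsets have unbounded $\Gamma$. Apply (8) in each case.

(b) Here $n/2\le m\le n$. The product formulas for $\sin$ and $\sinh$ give

$$\prod_{j\ge1,\ j\ne k}\frac{j^2+k^2}{|j^2-k^2|}=\frac{\sinh\pi k}{\pi k}. \tag{17}$$

Together with (16), this gives $2^{n/8-1}\le\Gamma\le e^{\pi n}$. Apply (8). □

**Proof of Theorem 5** We may assume that $f$ is nonconstant. Let $M(t)=\sum_kb_k(t)$. This function is decreasing. Since the amplitudes are bounded, $M(t)=O(t^{-1/2})$ as $t\to0$.

By (3), $E=-2\sum_kb_k\mu_k\cos\theta_k/(z+\mu_k)$. So $|E(t;z)|\le2M(t)$ for imaginary $z$. Letting $t'\to\infty$ in (4), we obtain

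$$|P(t;z)|\le2M(t)\,\eta\qquad(z\in i\mathbb R).$$

Let $Q(z)=\prod_{j\ge1}(j^2+z)/(j^2-z)$. It has modulus one on the imaginary axis. For $\operatorname{Re}z\le0$ every factor has modulus at most one, so

$$\frac{|Q(z)|}{|z+\mu_k|}\le\frac1{|z-\mu_k|}\le\frac{\sqrt2}{|z|+\mu_k}.$$

By (3), $|Q(z)R(\pm s)|\le\sqrt2M(t)$ in this half-plane. Thus $PQ^2$ is bounded and holomorphic there, and so $|PQ^2|\le2M(t)\eta$. Evaluating at $z=-k^2$ and using (5) and (17),

$$b_k(t)\le2\,\frac{\sinh\pi k}{\pi k}\sqrt{2M(t)\eta}\le e^{\pi k}\sqrt{M(t)\eta}.$$

Choose $p>\pi$ with $\beta'=(2+\sqrt2)p<\beta$, and let $A=\sum_{k\ge1}e^{-(p-\pi)k}$. Since $pk-k^2h\le p^2/(4h)$,

$$M(t+h)\le A\,e^{p^2/(4h)}\sqrt{M(t)\eta}\qquad(t,h>0).$$

Fix $t$ and put $\ell_n=\log(M(2^{-n/2}t)/\eta)$. Since $(1-2^{-1/2})^{-1}=2+\sqrt2$, the last inequality gives

$$\ell_n\le\log A+\frac{(2+\sqrt2)\,p^2\,2^{n/2}}{4t}+\frac{\ell_{n+1}}2.$$

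We iterate this and use $2^{-n}\ell_n\to0$, obtaining $\ell_0\le2\log A+\beta'^2/(4t)$. Therefore

$$a_k\le e^{k^2t}M(t)\le A^2\eta\,e^{k^2t+\beta'^2/(4t)}.$$

The choice $t=\beta'/(2k)$ gives $a_k\le A^2\eta\,e^{\beta'k}$. Multiplying by $e^{-\beta k}$ and summing proves (10).

Now let $0<\beta<\pi$. By Poisson summation,

$$\Theta(t):=\sum_{k\in\mathbb Z}(-1)^k\cosh(\beta k)\,e^{-k^2t}=\sqrt{\frac\pi t}\,\sum_{n\in\mathbb Z}\exp\Big(-\frac{((2n+1)\pi+i\beta)^2}{4t}\Big).$$

Each square on the right has real part $(2n+1)^2\pi^2-\beta^2>0$, so $\Theta'(t)\to0$ as $t\to0$. The first series shows that $\Theta'(t)=O(e^{-t})$ as $t\to\infty$. Hence, for some constant $N$, $|\Theta'(t)|\le Ne^{-t}$ for all $t>0$.

For $\tau>0$, take

$$f(x)=2\sum_{k\ge1}(-1)^k\cosh(\beta k)\,e^{-k^2\tau}\cos kx-(N+1)\cos x.$$

Then $g_{xx}(0,t)=\Theta'(t+\tau)+(N+1)e^{-t}$ lies between $e^{-t}$ and $(2N+1)e^{-t}$. So $x(t)\equiv0$ is a continuation curve with $\eta\le2N+1$. However, $\sum_ka_ke^{-\beta k}\ge\sum_{k\ge2}e^{-k^2\tau}$, which is unbounded as $\tau\to0$. □

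**Proof of Theorem 6** All $G_k$ are positive, so $n_G(\delta)\to\infty$ as $\delta\to0$.

*Lower bound.* Let $n=n_G(\delta/2)$. By the Cauchy–Schwarz inequality,

$$\sum_{k>n}a_k\le\frac\delta2\sqrt{\alpha_G}\le\frac D2.$$

Since $D\le\sum_ka_k$, we have $\sum_{k\le n}a_k\ge D/2$. Theorem 5 with $\beta=10.9$ gives $\eta/D\ge\frac12c_\beta e^{-10.9n}$. This is at least $e^{-11n}$ for large $n$.

*Upper bound.* Let $N=n_G(2\delta)$, $r=\lfloor N/5\rfloor$ and $T=(\sum_{k\ge5r}G_k)^{1/2}$. By the minimality of $N$, $T>2\delta$. We may assume $r\ge2$. Define

$$h(x)=\frac{2^{-r}}T\operatorname{Re}\Big[(1-e^{ix})^r\sum_{j\ge4r}(-1)^{j+1}G_{j+r}\,e^{ijx}\Big].$$

Then $h(\pi)=-T$. Expand the binomial, and use the triangle inequality and the monotonicity of $G$:

$$\sqrt{\alpha_G(h)}\le\frac{2^{-r}}T\sum_{l=0}^r\binom rl\Big(\sum_{j\ge4r}\frac{G_{j+r}^2}{G_{j+l}}\Big)^{1/2}\le1.$$

Let $h(x,t)$ be the blurred version of $h$, and let $\psi(u)=u^2e^{-u^2t}$. Up to sign, the $j$th term contributes to $h_{xx}(0,t)$ the amount

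$$\frac{2^{-r}G_{j+r}}T\sum_{l=0}^r(-1)^l\binom rl\psi(j+l).$$

The finite difference equals $\pm\psi^{(r)}(u)$ for some $u\ge j\ge4r$. On the circle $|\zeta-u|=u/2$ we have $\operatorname{Re}\zeta^2\ge u^2/4\ge1$. Cauchy's estimate therefore gives

$$|\psi^{(r)}(u)|\le r!\,(2/u)^r(3u/2)^2e^{-t}\le36\,r^2\,2^{-r}e^{-t}.$$

Summing over $j$, we find $|h_{xx}(0,t)|\le36\,r^24^{-r}Te^{-t}$.

Put $\varepsilon=37r^24^{-r}T$ and $f=h-\varepsilon\cos x$. This function is even, and $0<g_{xx}(0,t)\le2\varepsilon e^{-t}$. So $x(t)\equiv0$ is a continuation curve with $\eta\le2\varepsilon$.

For small $\delta$, we have $\alpha_G(f)\le1+\varepsilon^2/G_1\le2$ and $D\ge T-\varepsilon\ge T/\sqrt2$. Hence $D/\sqrt{\alpha_G(f)}\ge T/2>\delta$, so $f$ is admissible. Finally, $\eta/D\le105\,r^24^{-r}\le e^{-N/4}$ for large $N$, because $(\log4)/5>1/4$. □

**Proof of Proposition 7** (a) Let $h(x,y)=\sin x\sin y\,(\cos x-\cos y)$. It satisfies $\Delta h=-5h$ and vanishes to fourth order at the origin. For $f=h-\varepsilon(\cos x+\cos y)$,

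$$g=e^{-5t}h-\varepsilon e^{-t}(\cos x+\cos y).$$

The origin is stationary for all $t$, with Hessian $\varepsilon e^{-t}I$. It is a global minimizer for large $t$, because $e^tg$ converges in $C^2$ to $-\varepsilon(\cos x+\cos y)$. Its gain is $2\varepsilon$, whereas $f(2\pi/3,\pi/3)=-3/4$. Let $\varepsilon\to0$.

(b) Let $h\ne0$ be a real, even Schwartz function whose Fourier transform is supported in $1\le|\omega|\le2$. It has integral zero, so $\min h<0$. For $0<\varepsilon\le1$, take

$$f(x)=h(x-L)+h(x+L)-\varepsilon e^{-x^2/2}.$$

Here $f^\dagger=0$. By the triangle inequality, $\sqrt\alpha$ is bounded uniformly in $L$ and $\varepsilon$.

One integration by parts in the Fourier integral shows that the blurred version of $h$ satisfies $|h_{xx}(L,t)|\le C_h(1+t)e^{-t}/L$. The last term of $f$ contributes $\varepsilon(1+2t)^{-3/2}$ to $g_{xx}(0,t)$. For $L$ large in terms of $\varepsilon$, the origin is therefore a nondegenerate local minimizer for all $t\ge0$.

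The blurred translates of $h$ decay exponentially in $C^2$. For large $t$, it follows that $g$ is strictly convex on $|x|\le\frac12\sqrt{1+2t}$ and exceeds $g(0,t)$ elsewhere. So the origin is then the global minimizer.

Increasing $L$ if necessary, we have $\eta=\varepsilon-2h(L)\le2\varepsilon$ and $D\ge|\min h|/2$. Let $\varepsilon\to0$. □

**Proof of Theorem 8** Write $\mu_k=\lambda_k^2$, $b_k(t)=a_ke^{-\mu_kt}$, $\theta_k=\omega_k\cdot x+\phi_k$ and $S=\sum_ka_k$. For the unit vector $u=\omega_k/\lambda_k$,

$$-\partial_u^2g-i\lambda_k\partial_ug=\sum_jb_j\big[(u\cdot\omega_j)^2\cos\theta_j+i\lambda_k(u\cdot\omega_j)\sin\theta_j\big].$$

The $k$th term has modulus $\mu_kb_k$. The $j$th has modulus at most $b_j\lambda_j\max(\lambda_j,\lambda_k)$. At a local minimizer, $\partial_ug=0$ and $0\le\partial_u^2g\le\Delta g$. So every local minimizer of $g(\cdot,t)$ satisfies $\Delta g\ge\Phi(t)$, where

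$$\Phi=\max(0,\Phi_1,\dots,\Phi_K),\qquad \Phi_k=\mu_kb_k-\sum_{j<k}\lambda_k\lambda_jb_j-\sum_{j>k}\mu_jb_j.$$

Let $\xi(t)=\sum_j\mu_j\,(b_j(t)-b_j(1.01t))$. Then $\int_0^\infty\xi\,dt\le0.01S$. For $i\le n-2$ and $t\in[t_{i+1},t_i]$,

$$\Delta g(x_i,t)\ge\Delta g(x_i,t_i)-\xi(t)\ge\Phi(t_i)-\xi(t)\ge\Phi(t)-2\xi(t).$$

The descent condition in Algorithm 1 and the heat equation now give

$$g(x_{i+1},t_{i+1})\le g(x_i,t_{i+1})\le g(x_i,t_i)-\int_{t_{i+1}}^{t_i}(\Phi-2\xi)\,dt.$$

The last stage raises the value by at most $\sum_ja_j\mu_jt_{n-1}\le0.01S$. Since $g(x_0,t_0)\le f^\dagger$, we obtain

$$f^\dagger-f(x_n)\ge\int_{t_{n-1}}^{t_0}\Phi\,dt-0.03S.$$

The intervals $I_k=[1/(4\mu_k),\,1/\mu_k]$ are disjoint and lie in $[t_{n-1},t_0]$. On each of them,

$$\int_{I_k}\Phi_k\,dt\ge(e^{-1/4}-e^{-1})\,a_k-\frac34\sum_{j<k}4^{j-k}a_j-\sum_{j>k}e^{-16^{j-k}/4}a_j.$$

Summing over $k$ and using $\Phi\ge0$,

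$$\int_{t_{n-1}}^{t_0}\Phi\,dt\ge\Big(e^{-1/4}-e^{-1}-\frac14-\sum_{l\ge1}e^{-16^l/4}\Big)S\ge0.14\,S.$$

Thus $f^\dagger-f(x_n)\ge0.11S\ge S/10\ge D/10$. □
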